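# A sharp Bernstein–von Mises theorem for a concave distribution function with mixed interval censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ subjects is inspected a random number $K$ of times, and we only learn between which inspections an event occurred. The distribution function of the event time is concave and receives a Dirichlet process mixture prior. Assuming $K\gg\log n$, we give a necessary and sufficient condition on the law of $K$ for the posterior to satisfy the Bernstein–von Mises theorem of the uncensored model. Pointwise credible intervals then have asymptotically exact coverage outside a set of vanishing measure. If all subjects are inspected about equally often, the threshold is $n^{1/8}$ inspections, and below it the average coverage tends to zero. If the numbers of inspections are suitably unequal, the threshold for their mean drops to $(\log n)^2$. No estimator attains the parametric rate with fewer.

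## 1. Introduction

In many follow-up studies the time of an event is never recorded. A subject is examined on finitely many occasions, and all that is learned is between which of these the event took place. When the number of inspections varies between subjects, one speaks of *mixed-case interval censoring*.

Jongbloed, van der Meulen and Pang (2019) estimate a concave distribution function from such data with a Dirichlet process mixture of uniform distributions. They prove posterior consistency and stress that the method readily yields credible intervals. Consistency does not tell whether these are confidence intervals. In this paper we determine when the posterior behaves as if there had been no censoring. The answer depends on the whole law of the number of inspections, and variation between subjects helps greatly.

### 1.1 Related literature

Consistency of the maximum likelihood estimator in the mixed case is due to Schick and Yu (2000), and under concavity to Dümbgen, Freitag-Wolf and Jongbloed (2006). Without censoring, Kiefer and Wolfowitz (1976) showed that the concave estimator is asymptotically equivalent to the empirical distribution function. For the present prior and uncensored data, Salomond (2014) and Jongbloed, van der Meulen and Pang (2018) obtain contraction rates, but no limit distribution.

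Bernstein–von Mises theorems for distribution functions are known for the Dirichlet process itself (Lo, 1983), under right censoring (Kim and Lee, 2004), and for series and histogram priors (Rivoirard and Rousseau, 2012; Castillo and Nickl, 2014). For Dirichlet mixtures, Franssen, Nguyen and van der Vaart (2024) treat a finite-dimensional parameter of the kernel. Rosa (2026) proves such theorems by Stein's method of integration by parts, which we also use.

Cui, Hannig and Kosorok (2024) give a Bernstein–von Mises theorem for a fiducial distribution under interval censoring with shrinking intervals. Phase transitions governed by the density of the design appear in Cai and Yuan (2011) and Tang, Banerjee and Kosorok (2012).

### 1.2 Contribution

Theorem 3.1 gives the criterion, and Theorems 3.2 and 3.3 apply it. They show that for a mean number of inspections between $(\log n)^2$ and $n^{1/8}$, coverage tends to zero if inspections are shared equally, and to the nominal level if they are shared suitably unequally.

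The main difficulty is that posterior draws are essentially polygons, and that the posterior must be controlled at every scale down to the distance between their knots. We do this by perturbing a draw in directions built from the draw itself.

Our limit theorem is in $L_1$ on compact subintervals. It does not give simultaneous bands, and it does not cover a law of $K$ that is fixed in $n$.

### 1.3 Outline

Section 2 describes the model and the prior. Section 3 states the results and derives them from four lemmas, which are proved in the appendix.

## 2. Model, likelihood and prior

### 2.1 Model and likelihood

Let $X_1,\dots,X_n$ be independent with distribution function $F_0$, and let $\mathbb F_n$ be their unobserved empirical distribution function. Inspection schedules are i.i.d. and independent of the $X_i$.

**(A1)** $F_0$ is concave on $[0,\infty)$, with $F_0(0)=0$ and $F_0(1)<1$. On $[0,1]$ it has a $C^1$ density $f_0$ with $f_0'<0$.

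**(A2)** Given $K$, the inspection times are $K$ ordered independent draws from a positive density $\xi\in C^1[0,1]$, with distribution function $\Xi$. The law of $K$ depends on $n$ and is arbitrary, except that $K\ge\kappa_n$ with $\kappa_n/\log n\to\infty$.

The inspections cut $(0,\infty)$ into $K+1$ *cells*. Let $I_i$ be the cell containing $X_i$. Writing $e(I)$ for the increment of a function $e$ over $I$, the likelihood is proportional to $L(F)=\prod_iF(I_i)$.

Let $\nu_k(B)$ be the expected number of cells in a set $B$ of intervals, given $K=k$, and put $\nu=\mathbb E\nu_K$. Under $F$ the observed cell has law $F(I)\,\nu(dI)$. We write $P_0$ for this law under $F_0$, $d$ for the Hellinger distance between such laws, and $\mathbb P_n$ for the empirical measure of the $I_i$.

### 2.2 Prior specification

We put
$$F(x)=\int\frac{x\wedge\theta}{\theta}\,dG(\theta),$$
where $G$ is a Dirichlet process with fixed concentration $\alpha>0$ and base distribution $G_0$.

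**(A3)** $G_0$ has a continuous positive density on $(0,\infty)$, bounded below by a power of $\theta$ near zero.

The posterior is denoted by $\Pi_n$ and its expectation by $E_n$. For fixed $\beta\in(0,1)$, let $\mathrm{cov}_n(x)$ be the probability that $F_0(x)$ lies between the $\beta/2$ and $1-\beta/2$ posterior quantiles of $F(x)$.

## 3. Asymptotic normality of the posterior

Let $J_a=[a,1-a]$ and let $\mathbb B$ be a Brownian bridge. We say that the *Bernstein–von Mises (BvM) property* holds if, for every $a\in(0,1/2)$, the posterior law of $\sqrt n(F-\mathbb F_n)$ in $L_1(J_a)$ converges weakly, in probability, to the law of $\mathbb B\circ F_0$. Define
$$\lambda(\omega)=\lambda_n(\omega)=\mathbb E\big[K^2\log(1+\omega^2/K^2)\big].$$

**Theorem 3.1.** *Assume (A1)–(A3). The BvM property holds if and only if*
$$\int_{\log n}^{n^{1/4}}\frac{d\omega}{\lambda_n(\omega)}\to0\tag{3.1}$$
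*and*
$$\frac{\lambda_n(n^{1/4})}{n^{1/4}\log n}\to\infty.\tag{3.2}$$
*In that case $\int_0^1|\mathrm{cov}_n(x)-(1-\beta)|\,dx\to0$.*

The function $\lambda$ measures the information about perturbations of $F$ at frequency $\omega$. Condition (3.1) makes the variance added by censoring vanish. Condition (3.2) does the same for the bias caused by the discreteness of $G$.

**Theorem 3.2.** *Assume (A1)–(A3) and $k_n\le K\le Ak_n$ for a constant $A$. The BvM property holds if and only if $k_n/n^{1/8}\to\infty$. If $k_n/n^{1/8}\to0$, then $\int_0^1\mathrm{cov}_n(x)\,dx\to0$.*

**Theorem 3.3.** *Assume (A1) and (A3).*

*(i) There exist laws of $K$ satisfying (A2), $\mathbb EK\le k_n$ and the BvM property if and only if $k_n/(\log n)^2\to\infty$.*

*(ii) For any law of the inspection schedule on $(0,1]$, whether or not it satisfies (A2), any estimator $\hat F$ and all large $n$,*
$$\sup_F\,\mathbb E_F\int_0^1(\hat F-F)^2\ge \frac{c\,(\log n)^2}{n\,\mathbb EK}.$$
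*The supremum is over concave $F$ with $\|F-F_0\|_{C^2[0,1]}\le n^{-1/20}$, and $c>0$ depends only on $F_0$.*

### 3.1 Proofs

Throughout, $n$ is large. Constants, including those in $\lesssim$ and $\asymp$, may depend on $F_0$, $\xi$, the prior, $a$ and $A$. We may assume $\kappa=\kappa_n\le(\log n)^2$. We write $u=F-F_0$, and $\|\cdot\|_a$ for the norm of $L_1(J_a)$. Stochastic orders refer to the joint law of the sample and the posterior draws.

For every $y$ we have $\nu_k\{I\ni y\}=1$. On *inner* cells $(s,t]$, $0<s<t\le1$, the measure $\nu_k$ has density $k(k-1)\xi(s)\xi(t)(1-\Xi(t)+\Xi(s))^{k-2}$. Hence
$$\nu_k(s,t)\lesssim k^2e^{-ck(t-s)},\qquad \nu_k(s,t)\gtrsim k^2\quad\text{if }t-s\le2/k.\tag{3.3}$$
On the *outer* cells $(0,t]$ and $(s,\infty)$ its densities are $\lesssim ke^{-ckt}$ and $\lesssim ke^{-ck(1-s)}$.

Replacing $\theta$ by $\theta\vee n^{-2}$ changes $F$ only on $(0,n^{-2})$. It leaves the likelihood unchanged unless some $I_i$ has an endpoint there. For one subject this has probability
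$$\lesssim n^{-2}\big(1+\mathbb E[Ke^{-cK(X\wedge1-n^{-2})};X>n^{-2}]\big)\lesssim n^{-2}.$$
We therefore replace $G_0$ by its image under this map, so that $f=F'\le n^2$.

The function $\lambda$ is increasing, while $\lambda(\omega)/\omega^2$ is decreasing and at most one. The value $K=k$ contributes an amount $\asymp\omega^2$ if $k\ge\omega$, and $\asymp k^2\log(e\omega/k)$ otherwise. Define $h$ and $\varepsilon$ by
$$nh^5\lambda(1/h)=\log n,\qquad \varepsilon^2=h^4\lambda(1/h)=\frac{\log n}{nh}.$$
Then $n^{-1/3}\le h\le(\log n/n)^{1/5}$. By the two monotonicity properties, (3.2) is equivalent to $h=o(n^{-1/4})$.

**Lemma 3.4.** *There is a constant $M$ such that the following hold with probability tending to one. The set $\mathcal A=\{F:d(F,F_0)\le M\varepsilon\}$ satisfies $\Pi_n(\mathcal A^c)\le e^{-n\varepsilon^2}$. A posterior draw is uniformly within $1/n$ of a piecewise linear function with at most $M/h$ knots.*

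The next lemma concerns the operator
$$Su(y)=\int u(I)\,\frac{F_0(I\cap(0,y])}{F_0(I)}\,\nu(dI).$$
For bounded $\phi$ with compact support in $(0,1)$, put
$$\Phi(y)=\int F_0(y\wedge z)\phi(z)\,dz,\qquad U(\phi)=\sqrt n(\mathbb P_n-P_0)\frac{\Phi(I)}{F_0(I)},\qquad v(\phi)=\operatorname{Var}U(\phi).$$
Call a nonrandom family $(\phi_x)_{x\in J}$, $J\subset[0,1]$, *admissible* if the supports lie in a fixed $J_a$, the numbers $\int\phi_x$ and $v(\phi_x)$ are bounded uniformly in $x$ and $n$, and
$$\sup_x\int|\phi_x(y)|\,dy+\sup_y\int_J|\phi_x(y)|\,dx\le\Lambda,\qquad\text{where }\Lambda\varepsilon^2=o(n^{-1/2}).$$

**Lemma 3.5.** *There is a linear functional $W$, depending on the data, the posterior draw and an auxiliary randomisation (included in $E_n$), such that for every admissible family and fixed $\sigma,t_0>0$:*

*(a) $\int_J\big|\sqrt n\int\phi_x\,Su-U(\phi_x)+W(\phi_x)\big|\,dx=o_P(1)$;*

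*(b) $\int_JE_n|W(\phi_x)|\,dx\le\sigma+\sigma^{-1}\int_Jv(\phi_x)\,dx+o_P(1)$;*

*(c) $\int_J\sup_{|t|\le t_0}\big|E_ne^{itW(\phi_x)}-e^{-t^2v(\phi_x)/2}\big|\,dx=o_P(1)$.*

In particular, $x\mapsto\int\phi_x\,Su$ is $O_P(n^{-1/2})$ in $L_1(J)$.

To recover $u$ from $Su$, fix a smooth symmetric density $\rho$ supported in $[-1,1]$, and let $\rho_\gamma=\rho(\cdot/\gamma)/\gamma$. Fix a small $a$ and a smooth $\chi$ that equals one on $J_{2a}$ and zero outside $J_a$. For $h\le\gamma\le1/\kappa$, define $\zeta$ by its Fourier transform, and define $\tau$, as follows:
$$\hat\zeta(\omega)=\hat\rho(\gamma\omega)\Big(\frac1{\lambda(\omega)}-\frac1{\omega^2}\Big),\qquad\tau^2=\int\lambda\,|\hat\zeta|^2 .$$
For $x\in J_{4a}$ put
$$\phi_x=\rho_\gamma(\cdot-x),\quad\phi_x^*=-\chi\,\zeta''(\cdot-x),\quad T(x)=\int\phi_x\,Su,\quad T^*(x)=\int\phi^*_x\,Su .$$

**Lemma 3.6.** *Let $\xi$ be uniform. Let $F_0$, not necessarily concave, have a positive $C^1$ density on $[0,1]$ and $F_0(1)<1$. Then, uniformly in $x\in J_{4a}$ and in $F$:*

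*(a) $\int|\zeta''|\lesssim1/(\gamma^2\lambda(1/\gamma))$, $\ \int\phi_x^*=o(1)$, and $c\tau^2-o(1)\le v(\phi_x^*)\le C\tau^2+o(1)$;*

*(b) $\|\rho_\gamma*u-T-T^*\|_{5a}\lesssim\dfrac{\log n}{\kappa}\big(\|T+T^*\|_{4a}+\|u-\rho_\gamma*u\|_{4a}\big)+n^{-2}$;*

*(c) $|Su(x)-u(x)|\lesssim\int_{J_a}\mathbb E[Ke^{-K|x-s|/2}]\,|u(s)-u(x)|\,ds+n^{-2}$.*

**Lemma 3.7.** *Let $k_n\le K\le Ak_n$ with $k_n=o(n^{1/8})$, and put $\mathcal Q(e)=\int_{I\subset J_a}e(I)^2/|I|\,\nu(dI)$. For independent posterior draws $F$ and $\tilde F$ we have $\mathcal Q(u)=O_P(\varepsilon^2)$ and $\mathcal Q(F-\tilde F)=o_P(\varepsilon^2)$.*

**Proof of Theorem 3.1.**

*Step 1: (3.2) is necessary.* Let $r=h/(16M)$. By Lemma 3.4, with probability tending to one,
$$u(x+r)-2u(x)+u(x-r)\ge cr^2-4/n\gtrsim h^2$$
for all $x\in J_{1/4}$ outside a set of measure $1/8$. The BvM property makes $\sqrt n\,u$ tight in every $L_1(J_a)$. Translation is uniformly continuous on compact subsets of $L_1$, so $\sqrt n\,h^2\to0$.

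From now on assume (3.2) and take $\gamma=h$. We pass to the time scale $\Xi$, in which inspections are uniform. This $C^2$ change of variable affects neither the assertions nor Lemma 3.5. Since $f$ is monotone with $f(y)\le1/y$, the variation of $u'$ on $J_a$ is bounded in either scale. Hence
$$\|u-\rho_h*u\|_{4a}\lesssim h^2=o(n^{-1/2}).$$
Since $\varepsilon^2/(h^2\lambda(1/h))=h^2$, both $(\phi_x)$ and $(\phi_x^*/(1+\tau))$ are admissible. Lemma 3.6(b) now gives
$$\sqrt n\,\|u-T-T^*\|_{5a}=o_P(1+\tau).\tag{3.4}$$

*Step 2: the term $T$.* For $\phi_x$, the ratio $\Phi(I)/F_0(I)$ lies in $[0,1]$. It equals $\mathbf 1\{X\le x\}$ unless $I$ meets $[x-h,x+h]$, which has probability $O(h+1/\kappa)$. Thus $U(\phi_x)=\sqrt n(\mathbb F_n-F_0)(x)+o_P(1)$ in $L_1$, and the covariances of the $U(\phi_x)$ converge uniformly to those of $\mathbb B\circ F_0$.

Split $J_{4a}$ into $N$ equal blocks. Apply Lemma 3.5(c) to the constant families given by linear combinations of the block averages of $\phi_x$. It shows that the posterior law of the block averages of $W(\phi_x)$ converges to the law of the block averages of $\mathbb B\circ F_0$. Next apply part (b) to $\phi_x$ minus its block average. It shows that block averaging changes $W(\phi_\cdot)$ by $O(N^{-1/2})+o_P(1)$ in posterior mean $L_1$-norm.

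So the posterior law of $W(\phi_\cdot)$ converges to that of $\mathbb B\circ F_0$. By part (a),
$$\sqrt n\,T=\sqrt n(\mathbb F_n-F_0)-W(\phi_\cdot)+o_P(1)\quad\text{in }L_1(J_{4a}).\tag{3.5}$$

*Step 3: $\tau\to0$ if and only if (3.1) holds.* The integrand of $\tau^2$ is $|\hat\rho(h\omega)|^2(1-\lambda/\omega^2)^2/\lambda$.

- On $|\omega|\le\log n$ it is $O(\omega^2/\kappa^4)$.
- On $[n^{1/4},1/h]$ we have $\lambda(\omega)\ge(\omega h)^2\lambda(1/h)$, so this range contributes $O(n^{3/4}h^3)$.
- The range $\omega>1/h$ contributes $O(1/(h\lambda(1/h)))=O(nh^4)$.

These three contributions vanish. On $[\log n,n^{1/4}]$ the integrand lies between $c(1/\lambda-2/\omega^2)$ and $1/\lambda$, which proves the claim.

*Step 4: sufficiency.* If $\tau\to0$, Lemmas 3.5(a,b) and 3.6(a) give $\sqrt n\|T^*\|_{4a}=o_P(1)$. By (3.4) and (3.5), $\sqrt n(F-\mathbb F_n)=-W(\phi_\cdot)+o_P(1)$ in $L_1(J_{5a})$. This is the BvM property.

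By this expansion and Lemma 3.5(c), every subsequence has a further subsequence with the following property. For almost every $x\in J_{5a}$, the posterior law of $\sqrt n(F-\mathbb F_n)(x)$ tends in probability to $N(0,F_0(x)(1-F_0(x)))$. Its quantiles then converge, and the central limit theorem for $\mathbb F_n(x)$ gives $\mathrm{cov}_n(x)\to1-\beta$. Apply dominated convergence and let $a\downarrow0$.

*Step 5: (3.1) is necessary.* Under the BvM property, tightness of $\sqrt n\,u$ and Lemma 3.6(c) give $\sqrt n\|u-T\|_{5a}=o_P(1)$. Put $\phi_x^\circ=\phi_x^*/(1+\tau)$. By (3.4) and Lemma 3.5(a), $W(\phi^\circ_\cdot)-U(\phi^\circ_\cdot)=o_P(1)$ in $L_1(J_{5a})$. As $U$ depends only on the data,
$$\int_{J_{5a}}\big(1-|E_ne^{iW(\phi_x^\circ)}|\big)\,dx=o_P(1).$$
Lemma 3.5(c) forces $\int_{J_{5a}} v(\phi_x^\circ)\,dx\to0$. Hence $\tau\to0$ by Lemma 3.6(a). ∎

**Proof of Theorem 3.2.** Write $k=k_n$. Since $\lambda(n^{1/4})\asymp k^2\log(1+\sqrt n/k^2)$, condition (3.2) means $k/n^{1/8}\to\infty$. The integral in (3.1) is $\lesssim1/\log n+n^{1/4}/k^2$. This proves the first claim.

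Now let $k=o(n^{1/8})$. Then
$$h\asymp(nk^2)^{-1/5},\qquad\varepsilon^2\asymp k^2h^4\log n,\qquad nh^4\to\infty.\tag{3.6}$$
Since $f_0'\le-c$, a linear function is within $2th^2$ of $F_0$ only on a subset of $[0,1]$ of measure $\lesssim h\sqrt t$. By Lemma 3.4, for fixed $t>0$ and with probability tending to one,
$$\mathrm{Leb}\{x\le1:|u(x)|\le th^2\}\lesssim\sqrt t.\tag{3.7}$$

Pass to the time scale $\Xi$ and take $\gamma=n^{-1/100}/k$. Let $e$ be any function, $|y|\le\gamma$ and $2\gamma\le r\le1/(Ak)$. Write $e(x+y)-e(x)$ as the difference of the increments over $(x,x+r]$ and $(x+y,x+r]$. Square, integrate against $dx\,dr/r$, and use (3.3). This yields
$$\|e-\rho_\gamma*e\|_{4a}^2\lesssim\mathcal Q(e)/(k^2\log n).\tag{3.8}$$
In particular $\|u-\rho_\gamma*u\|_{4a}=O_P(h^2)$, by Lemma 3.7.

The families $(\phi_x)$ and $(\phi^*_x/(1+\tau))$ are admissible with $\Lambda\lesssim n^{1/50}$. Moreover $\tau^2\lesssim1+1/(\gamma k^2)=o(nh^4)$. So $\|\rho_\gamma*u\|_{5a}=o_P(h^2)$ by Lemmas 3.5 and 3.6(b). Applying this to both draws, and (3.8) to their difference, gives $\|F-\tilde F\|_{5a}=o_P(h^2)$.

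If the credible interval contains $F_0(x)$, then both $\{\tilde F(x)\le F_0(x)\}$ and $\{\tilde F(x)\ge F_0(x)\}$ have posterior probability at least $\beta/2$. Therefore
$$\mathrm{cov}_n(x)\le \mathbb P\big(|u(x)|\le th^2\big)+\tfrac2\beta\,\mathbb P\big(|F(x)-\tilde F(x)|>th^2\big).$$
Integrate over $J_{5a}$ and use (3.7). Let $n\to\infty$, then $t\downarrow0$, then $a\downarrow0$. ∎

**Proof of Theorem 3.3.** (i) We have $\int_0^\infty\lambda(\omega)\omega^{-2}d\omega=\pi\,\mathbb EK$. By Cauchy–Schwarz,
$$\Big(\int_{\log n}^{n^{1/4}}\frac{d\omega}\omega\Big)^2\le\pi\,\mathbb EK\int_{\log n}^{n^{1/4}}\frac{d\omega}{\lambda(\omega)}.$$
So (3.1) forces $\mathbb EK/(\log n)^2\to\infty$.

Conversely, let $m=\lfloor k_n/\log n\rfloor$, so that $m/\log n\to\infty$, and let $j_n=\lceil\frac14\log_2n\rceil$. Take $K=2^Nm$, where $N\in\{0,\dots,j_n\}$ and $\mathbb P(N\ge j)=2^{-j}$. Then (A2) holds and $\mathbb EK=m(1+j_n/2)\le k_n$. For $\omega\le n^{1/4}$,
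$$\lambda(\omega)\gtrsim\omega^2\,\mathbb P(K\ge\omega)\gtrsim\omega\,(\omega\wedge m).$$
This gives (3.1) and (3.2).

(ii) Let $e_{jl}$ be the members of an orthonormal basis of compactly supported $C^2$ wavelets that are supported inside $(0,1)$ and have $2^j\le n^{1/6}$. The functions $F_0+\sum c_{jl}e_{jl}$ with $|c_{jl}|\le n^{-1/2}$ belong to the stated class.

The Fisher information for $c_{jl}$ is $\lesssim n\,\iota_{jl}$, where $\iota_{jl}=\int e_{jl}(I)^2/F_0(I)\,d\nu$. Give the $c_{jl}$ independent smooth priors with information $\asymp n$. The van Trees inequality (Gill and Levit, 1995) bounds each Bayes risk below by the reciprocal of the mean Fisher information plus the prior information. So the maximal risk is $\gtrsim n^{-1}\sum(1+\iota_{jl})^{-1}$.

For every cell,
$$\sum_{j,l}4^{-j}e_{jl}(I)^2\lesssim\sum_j2^{-j}\big(1\wedge4^j|I|^2\big)\lesssim F_0(I).$$
As $\nu$ has mass $\mathbb EK+1$, we get $\sum4^{-j}(1+\iota_{jl})\lesssim\mathbb EK$. Since $\sum_{j,l}2^{-j}\asymp\log n$, Cauchy–Schwarz completes the proof. ∎

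A trace bound of this kind also produces the factor $(\log n)^2$ in private continual counting (Henzinger, Upadhyay and Upadhyay, 2023).

## 4. Appendix: proofs of technical results

We use three published results. Here $N_{[\,]}$ is a bracketing number and $\mathcal J(\delta)=\int_0^\delta(1+\log N_{[\,]}(t))^{1/2}dt$.

**(R1)** In $L_2[0,1]$, the monotone functions with values in $[0,1]$ have $\log N_{[\,]}(\delta)\lesssim\delta^{-1}$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The concave ones have $\log N_{[\,]}(\delta)\lesssim\delta^{-1/2}$ (Doss and Wellner, 2016).

**(R2)** A uniformly bounded class with $P_0z^2<\delta^2$ satisfies $\sqrt n\,\mathbb E\sup_z|(\mathbb P_n-P_0)z|\lesssim\mathcal J(\delta)\{1+\mathcal J(\delta)/(\delta^2\sqrt n)\}$, with brackets in $L_2(P_0)$ (van der Vaart and Wellner, 1996, Lemma 3.4.2).

**(R3)** There is a universal $c>0$ with the following property. If a class of densities has $\mathcal J(\delta)\le c\sqrt n\,\delta^2$ in Hellinger distance, then, except with probability $4e^{-cn\delta^2}$, all its members at distance at least $\delta$ from the truth have likelihood ratio at most $e^{-cn\delta^2}$ (Wong and Shen, 1995, Theorem 1).

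Put $\|e\|_\nu^2=\int e(I)^2/F_0(I)\,d\nu$. By Cauchy–Schwarz, for each $\nu_k$ and hence for $\nu$,
$$\|e\|_\nu^2\le\int e'^2/f_0.\tag{4.1}$$
Let $\mathcal F$ be the class of nondecreasing concave $F$ with $F(0)=0$, $F(\infty)\le1$ and Lipschitz constant at most $n^2$.

**Lemma 4.1.** *In $L_2(P_0)$, the functions $R_F(I)=(1+F(I)/F_0(I))^{1/2}$, $F\in\mathcal F$, satisfy $\log N_{[\,]}(t\varepsilon)\lesssim n\varepsilon^2/t$ for $0<t\le1$.*

*Proof.* Let $\delta=th$. We intersect two systems of brackets. A bracket $[B_-,B_+]$ for $F(I)$ contributes at most the $\nu$-integral of
$$\min\big\{(\sqrt{B_+}-\sqrt{B_-})^2,\ (B_+-B_-)^2/F_0(I)\big\}$$
to the squared size.

First, bracket the concave function $\sqrt F$ in $L_2[0,1]$, and the number $F(\infty)$, to within $\delta^2$. By (R1) this costs entropy $O(1/\delta)$.

Second, split $(0,1]$ into $N\asymp\log n$ dyadic blocks, the leftmost of length at most $n^{-2}$. Let $q_j$ be the length of block $j$ times the supremum of $f$ on it, rounded up to a multiple of $1/N$. Then $\sum q_j\lesssim1$, so there are $e^{O(N)}$ possible vectors $(q_j)$. Bracketing $\sqrt f$ to within $\delta/\sqrt N$ on every block costs $\sum\sqrt{Nq_j}/\delta\lesssim N/\delta$. Also bracket $(F(\infty)-F(1))^{1/2}$ to within $\delta$.

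For $k\ge1/\delta$, the second system has squared size $\lesssim\delta^2$ under $\nu_k$, by Cauchy–Schwarz. For $k<1/\delta$, use the second system on inner cells shorter than $\delta$. Those containing a given point have mass $\lesssim k^2\delta^2$, so they contribute $\lesssim k^2\delta^4$. Use the first system on the other cells. It gives $\lesssim k\delta^4$ for outer cells and $\lesssim k^2\delta^4\log(e/(k\delta))$ for the remaining inner cells.

The squared size is thus $\lesssim\delta^4\lambda(1/\delta)\le t^2\varepsilon^2$, and the entropy is $\lesssim\log n/\delta=n\varepsilon^2/t$. ∎

### 4.1 Proof of Lemma 3.4

Let $m=\lceil1/h\rceil$. Let $F_*$ interpolate $F_0$ linearly at the points $j/m\le 1$, and continue with slope $f_0(1)$ until it reaches one. On $[0,1]$ we have $|F_*-F_0|\lesssim h^2$ and $|f_*-f_0|\lesssim h$. Using (4.1) for $k\ge1/h$ and the density bounds on $\nu_k$ otherwise, we get $\|F_*-F_0\|_\nu\lesssim\varepsilon$. As $F_*(I)\asymp F_0(I)$,
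$$\mathbb E\big[L(F_0)/L(F_*)\big]\le(1+C\varepsilon^2)^n.$$

The mixing measure of $F_*$ has $m+1$ atoms $\theta_j$, each of weight $\gtrsim h^2$. In the stick-breaking representation of $G$, require the $j$th atom to lie in $[\theta_j,\theta_j(1+1/n)]$ for $j\le m+1$. Require also that the first $m+1$ stick fractions lie within $n^{-4}$ of those producing these weights. By (A3) this has prior probability at least $e^{-Cm\log n}$, and it implies $f\ge(1-2/n)f_*$. Markov's inequality therefore gives, with probability tending to one,
$$\int L(F)/L(F_0)\,d\Pi\ge e^{-Cn\varepsilon^2}.\tag{4.2}$$

Following van de Geer (1993), apply (R3) to the densities $(F(I)+F_0(I))/2$, using Lemma 4.1. Their distance to the truth is at least $d(F,F_0)/4$, and their squared likelihood ratio dominates that of $F$. With (4.2) this proves the first claim for large $M$.

The prior probability that the first $N=\lfloor M/h\rfloor$ sticks leave mass more than $1/n$ is
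$$\mathbb P(\mathrm{Poisson}(\alpha\log n)\ge N)\le(e\alpha\log n/N)^N\le e^{-N\log n/6}.$$
By Fubini's theorem and (4.2), this event has vanishing posterior probability for large $M$. ∎

### 4.2 Proof of Lemma 3.5

Write $\mu(d\theta)=\theta^{-1}G(d\theta)$, so that $\mu=-df$ and $F(y)=\int(y\wedge\theta)\,d\mu$. Let $\eta=h^{2/5}$, and place as many consecutive *bins* $C_i$ of length $h$ in $J_{\eta/2}$ as will fit. Put $m_i=\mu(C_i)$ and $c_0=\frac14\min|f_0'|$. Call a bin *light* if $m_i<2c_0h$.

**Lemma 4.2.** *Let $F\in\mathcal A$.*

*(i) We have $f\asymp1$ on $J_{\eta/4}$, and $F(I)\gtrsim F_0(I)$ for all cells with left endpoint at most $1-\eta/2$.*

*(ii) The lengths $\ell_j$ of disjoint runs of light bins satisfy*
$$\sum\ell_j^5\lambda(1/\ell_j)\lesssim\varepsilon^2,\qquad\sum\ell_j^3\lesssim h^2.\tag{4.3}$$

*Proof.* (i) Suppose $f(\eta/4)\ge4f_0(0)$ or $f(1-\eta/4)\le f_0(1)/4$. The cells inside the corresponding end interval give $d(F,F_0)^2\gtrsim\eta\,\mathbb E(1\wedge K\eta)^2$. This contradicts $\varepsilon^2\lesssim h^2\log n\;\mathbb E(1\wedge Kh)^2$. The claims on $f$ and on bounded cells follow.

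By concavity, the observed cell is unbounded with probability $1-F(1)+O(1/\kappa)$. So $F(1)=F_0(1)+o(1)$, which settles the unbounded cells.

(ii) Runs shorter than $12h$ contribute $O(\varepsilon^2)$ in total. On a run $Q$ of length $\ell\ge12h$ we have $u'(y')-u'(y)\ge2c_0(y'-y-2h)$ for $y<y'$. Taking second differences gives
$$\inf_b\int_Q(u-b)^2\gtrsim\ell^5,\qquad\int_{s,\,s+r\in Q}(u(s+r)-u(s))^2ds\gtrsim r^2\ell^3\quad(r\le\ell/2).$$

Consider $\int u(I)^2/|I|\,d\nu_k$ over cells in $J_{\eta/2}$ with an endpoint in $Q$. If $k\ge1/\ell$, the second bound and (3.3) show that it is $\gtrsim\ell^3$. If $k<1/\ell$, let the other endpoint $t$ range within distance $1/k$ of $Q$. The first bound then gives
$$\gtrsim k^2\ell^5\int\frac{dt}{\ell+\operatorname{dist}(t,Q)}\gtrsim k^2\ell^5\log\frac e{k\ell}.$$
Averaging over $K$ gives $\gtrsim\ell^5\lambda(1/\ell)$.

Each cell is counted for at most two runs. By (i), the sum of these integrals is therefore $\lesssim d(F,F_0)^2$. The second bound in (4.3) follows because $\ell^2\lambda(1/\ell)$ is increasing. ∎

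The bounds (4.3) persist if every run, including empty runs between adjacent bins, is extended by one bin on each side.

We may enlarge $\Lambda$ so that $\Lambda\varepsilon\ge h^{3/5}$, because $\varepsilon h^{3/5}=o(n^{-1/2})$. Admissibility implies
$$\Lambda/(h\sqrt n)\to0,\qquad\Lambda^2\varepsilon^2/h\to0.\tag{4.4}$$

*Step 1: construction of $W$.* Given $G$, select the bins independently, bin $i$ with probability $(m_i/(c_0h)-1)_+\wedge1$. Let $\Gamma$ be the selected set and $\pi_\Gamma$ its probability. Selected bins have $m_i>c_0h$, and unselected bins are light.

Let $\mu_i$ be the normalised restriction of $\mu$ to $C_i$, and $\theta_i$ its mean. Given $\phi$, put
$$\psi(y)=-\Phi''(y)=f_0(y)\phi(y)-f_0'(y)\int_y^1\phi,\qquad\text{so that}\quad\Phi(y)=\int(y\wedge\theta)\psi(\theta)\,d\theta .$$
For $i\in\Gamma$, let $b_i$ be the integral of $\psi\mathbf 1_{[\eta,1]}$ against the $i$th piecewise linear hat function on the nodes $(\theta_i)_{i\in\Gamma}$. Put $b_i=0$ otherwise. If $\Gamma$ has no bin left of $\eta$, or none right of $1-\eta$, put all $b_i=0$. By (4.3), this does not happen on $\mathcal A$. Always $\sum|b_i|\le\|\psi\|_1$. Define
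$$\tilde\Phi(y)=\sum_ib_i\int(y\wedge\theta)\,d\mu_i,\qquad s(I)=\frac{\tilde\Phi(I)}{F(I)}-\tilde\Phi(\infty),\qquad W(\phi)=\sqrt n\,\mathbb P_ns .$$

Let $F\in\mathcal A$. Let $Q_j$ be the convex hulls of pairs of consecutive selected bins. Their lengths $\ell_j$ satisfy (4.3). Between two nodes, the construction replaces $\psi\mathbf 1_{[\eta,1]}\,d\theta$ by a measure with the same mass and first moment. Hence
$$\Phi-\tilde\Phi=e_0+\sum_je_j,$$
where $e_0(y)=\int_0^\eta(y\wedge\theta)\psi\,d\theta$, each $e_j$ vanishes outside $Q_j$, and $|e_j'|\le2\int_{Q_j}|\psi|$. At most four $e_j$ have a nonzero increment over a given cell.

Left of $a$ we have $|\psi|\lesssim|\int\phi|\lesssim1$. There (4.1) bounds the total contribution to $\|\Phi-\tilde\Phi\|_\nu^2$ by $C(\eta^3+\sum\ell_j^3)$. For the other hulls, use (4.1) when $k\ge1/\ell_j$ and the density bounds on $\nu_k$ otherwise. This gives $\|e_j\|_\nu^2\lesssim\|e_j'\|_\infty^2\ell_j^3\lambda(1/\ell_j)$. Thus
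$$\|\Phi-\tilde\Phi\|_\nu^2\lesssim h^{6/5}+\sum_j\Big(\int_{Q_j}|\psi|\Big)^2\ell_j^3\lambda(1/\ell_j).\tag{4.5}$$

*Step 2: proof of (a).* Put $D(I)=\tilde\Phi(I)/F(I)-\Phi(I)/F_0(I)$. We have $P_0s=-\int u(I)\tilde\Phi(I)/F(I)\,d\nu$ and $\int u(I)\Phi(I)/F_0(I)\,d\nu=\int\phi\,Su$. This gives the identity
$$\sqrt n\int\phi\,Su-U(\phi)+W(\phi)=\sqrt n\Big[(\mathbb P_n-P_0)D-\int u(I)D(I)\,d\nu\Big].\tag{4.6}$$

By Lemma 4.2(i), $F(I)\gtrsim F_0(I)$ wherever $\Phi(I)$ or $\tilde\Phi(I)$ is nonzero. The integral of $u(I)^2/F(I)$ over these cells is therefore $\lesssim\varepsilon^2$. Write $D=(\tilde\Phi-\Phi)/F-u\Phi/(FF_0)$ and use $|\Phi(I)|\lesssim\|\psi\|_1F_0(I)$. We obtain
$$(P_0D^2)^{1/2}+\varepsilon^{-1}\Big|\int uD\,d\nu\Big|\lesssim\|\Phi-\tilde\Phi\|_\nu+\varepsilon\|\psi\|_1.\tag{4.7}$$

If $\|\psi\|_1\lesssim\Lambda$, then $D/(C\Lambda)$ is a signed sum of four functions $\Psi(I)/(F(I)\vee cF_0(I))$, with $\Psi,F\in\mathcal F$ and $\Psi(I)\lesssim F_0(I)$. Each is a bounded, Lipschitz, coordinatewise monotone function of $(R_\Psi,R_F)$. So the class $\mathcal D$ of all such sums inherits the entropy bound of Lemma 4.1. By (R2),
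$$\sup\big\{|(\mathbb P_n-P_0)z|:z\in\mathcal D,\ P_0z^2\le C\varepsilon^2\big\}=O_P(\varepsilon^2).\tag{4.8}$$
Apply Bernstein's inequality to the squared envelopes of the $e^{Cn\varepsilon^2}$ brackets of size $\varepsilon$. With probability tending to one,
$$\mathbb P_nz^2\lesssim P_0z^2+\varepsilon^2\quad\text{for all }z\in\mathcal D.\tag{4.9}$$

By linearity, the integral in (a) equals (4.6) at $\phi=\int_J r(x)\phi_x\,dx$, for a random $r$ with $|r|\le1$. This $\phi$ has $\|\psi\|_\infty\lesssim\Lambda$. By (4.5) and (4.3), the right side of (4.7) is $\lesssim\Lambda\varepsilon$. By (4.8), the expression (4.6) is then $O_P(\sqrt n\Lambda\varepsilon^2)=o_P(1)$.

*Step 3: the observed information.* Take $\phi=\phi_x$ and put $V=\mathbb P_ns^2$. We have $\int_J(\int_{Q_j}|\psi_x|)^2dx\lesssim\Lambda^2\ell_j$. By (4.3), (4.5), (4.7) and (4.9), on $\mathcal A$,
$$\int_J\mathbb P_nD_x^2\,dx\lesssim\Lambda^2\varepsilon^2/h\to0.$$
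Also $\tilde\Phi(\infty)=\Phi(\infty)+O(\eta^2)$ there. The variable $\mathbb P_n(\Phi(I)/F_0(I)-\Phi(\infty))^2$ has mean $v(\phi_x)$ and variance $O(\Lambda^2/n)$.

Off $\mathcal A$ we still have $|\tilde\Phi(I)|/F(I)\le\max_{i\in\Gamma}|b_i|/m_i\lesssim\Lambda/h$. So $\mathcal A^c$ is negligible by Lemma 3.4. Consequently
$$\int_JE_n|V-v(\phi_x)|\,dx=o_P(1).\tag{4.10}$$

*Step 4: proof of (b) and (c).* Condition on the normalised restrictions of $G$ to the bins and to their complement $C_0$. Under the prior, $p=(G(C_i))_i$ remains Dirichlet with parameters $\alpha_i=\alpha G_0(C_i)$. The likelihood is a polynomial in $p$, and $m_i=p_i/\theta_i$. For fixed $\Gamma$, the $b_i$ do not depend on $p$.

Let $\partial$ denote differentiation along the vector field with components $b_i\theta_i-\tilde\Phi(\infty)p_i$, where the first term is absent for $i=0$. This field is tangent to the simplex, and
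$$\partial F=\tilde\Phi-\tilde\Phi(\infty)F,\qquad\partial\log L=\sqrt n\,W,\qquad\partial W=-\sqrt n\,V-\tilde\Phi(\infty)W.$$
Its divergence with respect to the Dirichlet law is
$$\sum_{i\in\Gamma}(\alpha_i-1)b_i/m_i+(1-\alpha)\tilde\Phi(\infty),$$
which is $O(\Lambda/h)$ wherever $\pi_\Gamma>0$.

Let $H$ be bounded with bounded continuous derivative. Integrate $\partial(\pi_\Gamma H(W)L)$ by parts and sum over $\Gamma$. There are no boundary terms: $\pi_\Gamma$ vanishes near the faces $p_i=0$ with $i\in\Gamma$, and the flux towards any other face is $O(p_i^{\alpha_i})$. We obtain
$$\big|E_n[WH(W)-VH'(W)]\big|\lesssim\frac{\|H\|_\infty+\|H'\|_\infty}{\sqrt n}\Big(\Lambda E_n|W|+\frac\Lambda h+E_n\sum_\Gamma|\partial\pi_\Gamma|\Big).\tag{4.11}$$

For a light bin $i$, let $Q(i)$ be the maximal light run containing it, extended by one bin on each side. Only light bins contribute to $\partial\pi_\Gamma$, and $\partial m_i=b_i-\tilde\Phi(\infty)m_i$. Hence
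$$\sum_\Gamma|\partial\pi_\Gamma|\lesssim h^{-1}\sum_{i\text{ light}}\Big(\int_{Q(i)}|\psi_x|+\Lambda h\Big).$$
On $\mathcal A$, (4.3) gives $\sum_i|Q(i)|\lesssim1$, so the integral of this bound over $x$ is $\lesssim\Lambda/h$. Off $\mathcal A$ the bound is $\lesssim\Lambda/h^2$, which is again negligible.

Take $H=\tanh$ in (4.11). With (4.4) and (4.10) this gives $\int_JE_n|W|\,dx=O_P(1)$. It follows that
$$\big|E_n[WH(W)-v(\phi_x)H'(W)]\big|\le(\|H\|_\infty+\|H'\|_\infty)\,r_n(x),\qquad\int_Jr_n=o_P(1),$$
with $r_n$ independent of $H$. The choice $H(w)=\tanh(w/\sigma)$ gives (b), since $|w|\le\sigma+wH(w)$. The choice $H(w)=e^{itw}$ shows that $y(t)=E_ne^{itW}$ satisfies $|y'+tv(\phi_x)y|\le(1+|t|)r_n(x)$. This gives (c). ∎

### 4.3 Proof of Lemma 3.6

We repeatedly use that $e^{-c\kappa}$ is smaller than every negative power of $n$.

*Step 1: an inverse kernel.* Let
$$S_k^\circ(r)=\int_{|r|}^\infty(1-|r|/t)\,k^2e^{-kt}dt,\qquad S^\circ=\mathbb ES_K^\circ.$$
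The Fourier transform of $S^\circ$ is
$$\frac{\lambda(\omega)}{\omega^2}=\mathbb E\int_{K^2}^\infty\frac{K^2\,dz}{z(z+\omega^2)},$$
a Stieltjes function of $x=\omega^2$. The reciprocal of a nonzero Stieltjes function has the form $c_1+c_2x+\int x(x+z)^{-1}\varsigma(dz)$, with $c_1,c_2\ge0$ and $\varsigma$ a positive measure (Schilling, Song and Vondraček, 2012, Theorems 6.2 and 7.3).

Here $c_1=1$, and $c_2=0$ because $\lambda$ is unbounded. The reciprocal is real analytic on $(-\kappa^2,\infty)$, so $\varsigma$ is carried by $[\kappa^2,\infty)$, by Stieltjes inversion. Let $E_z$ be the Laplace density with Fourier transform $z/(z+\omega^2)$. Then $g=\rho_\gamma-\zeta''$ satisfies
$$g*S^\circ=\rho_\gamma,\qquad g=\mathcal R\rho_\gamma,\qquad\text{where }\ \mathcal Rq=q+\int(q-E_z*q)\,\varsigma(dz).$$

Put $\|q\|_w=\int|q(r)|e^{\kappa|r|/8}dr$. Suppose $\|q\|_w\le B$ and $\|q''\|_w\le B\omega^2$. Taylor's formula gives $\|q-E_z*q\|_w\lesssim B(1\wedge\omega^2/z)$ for $z\ge\kappa^2$. Hence
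$$\|\mathcal Rq\|_w\lesssim B\,\omega^2/\lambda(\omega).\tag{4.12}$$
In particular $\|g\|_w+\|\zeta''\|_w\lesssim1/(\gamma^2\lambda(1/\gamma))\le n$. Since $\int\zeta''=0$, the first two claims of (a) follow. We also get $|\zeta(r)|+|\zeta'(r)|\lesssim ne^{-\kappa|r|/8}$.

*Step 2: the kernel of $S$.* Telescoping over the cells left of $y$ shows that $Su(y)$ is the mean of the interpolant of $u$, linear in $F_0$, between the endpoints of the cell containing $y$. Here $u(0)=u(\infty)=0$. Thus $Su(y)=\int_0^1\mathbb ES_K(y,s)u(s)\,ds$, where for $y>s$
$$S_k(y,s)=\int_y^1\frac{F_0(t)-F_0(y)}{F_0(t)-F_0(s)}\,k(k-1)(1-t+s)^{k-2}dt+ks^{k-1}\frac{1-F_0(y)}{1-F_0(s)}.$$
The mirror-image formula holds for $y<s$. The kernel is continuous in $y$. With $r=y-s$,
$$0\le S_k\le k(1-|r|)^{k-1},\qquad|\partial_yS_k|\lesssim k(1-|r|)^{k-1}/|r|.$$
For $y\in J_{4a}$ its integral over $s\in J_a$ is $1-O(e^{-ck})$. This proves (c).

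For $r\ne0$ we have $(S_k^\circ)''=k^2e^{-k|r|}/|r|$ and
$$\partial_y^2S_k=\frac{f_0(y)\,k(k-1)(1-|r|)^{k-2}}{|F_0(y)-F_0(s)|}+\frac{f_0'(y)}{f_0(y)}\,\partial_yS_k .$$
Moreover $f_0(y)|r|/|F_0(y)-F_0(s)|=1+O(|r|)$, and
$$k(k-1)(1-|r|)_+^{k-2}=k^2e^{-k|r|}+O(ke^{-k|r|/2}).\tag{4.13}$$

Fix $s\in J_{3a}$ and put $\Delta_k(r)=\chi(s+r)S_k(s+r,s)-S_k^\circ(r)$. The cutoff acts only for $|r|\ge a$, so these bounds give
$$|\Delta_k''(r)|\lesssim ke^{-k|r|/4}/|r|\qquad(r\neq0).$$
Integrating from $\pm\infty$ gives $|\Delta_k'(r)|\lesssim k\int_{|r|}^\infty e^{-kt/4}dt/t$ and $\|\Delta_k\|_w\lesssim1/k$. Using $\Delta_k'$ for $|r|\le2\gamma$ and $\Delta_k''$ elsewhere, we find $\|(\rho_\gamma*\Delta_k)''\|_w\lesssim k\log n$.

Apply (4.12) with $B\asymp\log n/k$ and $\omega=k$, and average over $K$:
$$\|g*\mathbb E\Delta_K\|_w\lesssim\log n\;\mathbb E\frac K{\lambda(K)}\lesssim\log n\sum_{2^j>\kappa/2}\frac{\mathbb P(2^j\le K<2^{j+1})}{2^j\,\mathbb P(K\ge2^j)}\lesssim\frac{\log n}\kappa.\tag{4.14}$$

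*Step 3: proof of (b).* For $x\in J_{4a}$ we have $(T+T^*)(x)=\int g(y-x)\chi(y)Su(y)\,dy$. Insert the kernel of $S$. The values $s\notin J_{3a}$ contribute $O(n^{-2})$ in $L_1(J_{4a})$, by exponential decay. For $s\in J_{3a}$ the coefficient of $u(s)$ is $(\rho_\gamma+g*\mathbb E\Delta_K)(x-s)$.

Let $w(x)=\exp(-\kappa\operatorname{dist}(x,J_{5a})/8)$. Then $w(x)\le w(s)e^{\kappa|x-s|/8}$, and $w\le n^{-2}$ outside $J_{4a}$. By (4.14),
$$\int_{J_{4a}}w\,|\rho_\gamma*u-T-T^*|\lesssim\frac{\log n}\kappa\int_{J_{4a}}w|u|+n^{-2}.$$
Bound $|u|$ by $|u-\rho_\gamma*u|+|\rho_\gamma*u-T-T^*|+|T+T^*|$. Absorbing the middle term on the left proves (b).

*Step 4: the variance.* Write $\zeta_x=\zeta(\cdot-x)$. For $\phi_x^*$ we have $\Phi'=f_0\,(\zeta_x'+O(n^{-2}))$ on $[0,1]$, and $v(\phi_x^*)=\|\Phi\|_\nu^2-\Phi(\infty)^2$. Integration by parts gives $|\Phi(\infty)|\lesssim\|\zeta\|_2+o(1)$. On an inner cell $I=(s,t]$ it gives
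$$\Phi(I)=f_0(s)\,\zeta_x(I)+O\Big(|I|\,|\zeta_x(t)|+\int_I|\zeta_x|+n^{-2}|I|\Big).$$
The error term has squared $\nu$-norm $\lesssim\|\zeta\|_2^2+o(1)$. Further, $\|\zeta\|_2^2=o(1+\tau^2)$, because $|\hat\zeta|\lesssim\kappa^{-2}$ for $|\omega|\le\kappa$ and $\lambda\gtrsim\kappa^2$ elsewhere.

Outer cells contribute $o(1)$, by exponential decay. For the same reason we may let $s$ range over all of $\mathbb R$ in $\int\zeta_x(I)^2/|I|\,d\nu$, with error $o(1)$. Now use Plancherel's identity, (4.13), and
$$\int_0^\infty2(1-\cos\omega r)\,k^2e^{-kr}\,\frac{dr}r=k^2\log(1+\omega^2/k^2).$$
They show that this integral is $(1+o(1))\tau^2/(2\pi)+o(1)$, which completes (a). ∎

### 4.4 Proof of Lemma 3.7

The first claim follows from Lemmas 3.4 and 4.2(i). For the second we use a leave-one-out identity, of the kind known for the generalisation error of Gibbs posteriors (Aminian et al., 2021).

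In the proof of Lemma 4.1, use only the first system of brackets, with the trivial bracket $[0,1]$ on inner cells shorter than $\delta^4$. The squared size is then $\lesssim k_n^2\delta^4\log(1/\delta)$. By (3.6), the entropy bound improves to $\log N_{[\,]}(t\varepsilon)\lesssim1/(th)$.

Put $z_F(I)=u(I)/(F(I)+F_0(I))=1-2/R_F(I)^2$. On $\mathcal A$ we have $P_0z_F^2\lesssim\varepsilon^2$, and
$$|P_0z_F|=\frac12\int\frac{u(I)^2}{F(I)+F_0(I)}\,d\nu\lesssim\varepsilon^2.$$
Add one more independent observation from the same design. By (R2),
$$\mathbb E\sup_{F\in\mathcal A}|(\mathbb P_{n+1}-P_0)z_F|\lesssim\varepsilon^2/\sqrt{\log n}.\tag{4.15}$$

Let $\Pi'_n$ and $\Pi'_{n+1}$ be the posteriors conditioned on $\mathcal A$, and let $\bar F$ be the mean of $\Pi_n'$. Then $d\Pi'_{n+1}/d\Pi'_n=F(I_{n+1})/\bar F(I_{n+1})$. By exchangeability,
$$\mathbb E\int(\mathbb P_{n+1}-P_0)z_F\,d\Pi'_{n+1}=\mathbb E\iint\big(z_F(I)-P_0z_F\big)\Big(\frac{F(I)}{\bar F(I)}-1\Big)d\Pi_n'\,dP_0 .$$
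The left side is $o(\varepsilon^2)$ by (4.15).

On the right, the term containing $P_0z_F$ is $O(\varepsilon^3)$, because $\iint|F/\bar F-1|\,d\Pi_n'\,dP_0\lesssim\varepsilon$. To see the latter, bound it by total variation distances on the set $\{\bar F(I)\ge F_0(I)/2\}$. The complement has $P_0$-probability $O(\varepsilon)$, and there the inner integral is at most two. Therefore
$$\mathbb E\int\operatorname{Cov}_{\Pi'_n}\big(z_F(I),F(I)\big)\,\frac{F_0(I)}{\bar F(I)}\,d\nu=o(\varepsilon^2).$$

The integrand is nonnegative, since $z_F(I)$ is increasing in $F(I)$. For $I\subset J_a$ it is $\gtrsim\operatorname{Var}_{\Pi_n'}(F(I))/|I|$, by Lemma 4.2(i). So two independent draws from $\Pi'_n$ satisfy $\mathbb E\,\mathcal Q(F-\tilde F)=o(\varepsilon^2)$. Lemma 3.4 removes the conditioning on $\mathcal A$. ∎
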